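# The Exact Rate of $L_2$ Boosting with the Repaired Nearest Neighbor Smoother on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L_2$ Boosting can diverge when applied to the $K$-nearest neighbor smoother $S$, and Cornillon, Hengartner and Matzner-Løber (2008) proposed to boost $SS^\top$ instead. We determine how accurate this repair can be. Take a regular fixed or random design on $[0,1]$ with a positive $C^2$ density, and a $C^2$ regression function $m$ such that neither $m$ nor $m'$ vanishes at both endpoints. The smallest mean squared error at the design points, over all $K$, all numbers of iterations and all convergence factors in $(0,1]$, has exact order $n^{-9/14}(\log n)^{3/14}$. Without any boosting, $S$ attains $n^{-3/4}$. For Gaussian errors and $K\ge\log^2n$, the lower bound also holds for every data driven choice of these parameters. A normalization of the repair restores the rate $n^{-3/4}$, which is optimal in a class of local repairs.

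## 1. Introduction

In nonparametric regression one observes
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent of each other and of the design, with mean zero and variance $\sigma^2>0$. We also write $m$ for the vector $(m(X_i))$. A linear smoother estimates this vector by $SY$, where the matrix $S$ depends on the design.

Part of the bias of a smoother can be removed by smoothing its residuals and adding the result to the fit (Tukey, 1977). Repeating the correction gives $L_2$ Boosting, which Bühlmann and Yu (2003) analyzed for smoothing splines. Di Marzio and Taylor (2008) and Park, Lee and Ha (2009) studied it for kernel smoothers. The latter proved that each step gains two orders of bias at interior points, if $m$ and the design density are smooth enough.

Cornillon, Hengartner and Matzner-Løber (2008), hereafter CHM, observed that the iteration explodes for some familiar smoothers, including the $K$-nearest neighbor smoother. Their remedy is to replace $S$ by
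$$S^\star=SS^\top$$
and to stop by a data driven rule. They give no rate for this procedure, and we know of none in later work.

We show that, for the nearest neighbor smoother on an interval and under conditions (H1) and (H2) of Section 3, the best rate of the procedure is
$$\psi_n=n^{-9/14}(\log n)^{3/14}.$$
This is slower than the rate $n^{-3/4}$ of the smoother one set out to improve. It is even slower than the rate $n^{-2/3}$ of a bin smoother. The result holds for each individual function satisfying (H2), for instance $m(x)=x$, so additional smoothness does not help.

Two lines of earlier work are close. First, boosting $S^\star$ is the iteration of Landweber (1951) for the equation $Sv=Y$. Risk bounds for such iterations under source conditions are well developed (Bissantz et al., 2007; Raskutti, Wainwright and Yu, 2014). The principle that the bias of a spectral method reflects the mass of the signal on small eigenvalues is also standard (Neubauer, 1997). Here that mass has to be computed, from above and below, for an operator that changes with $K$. Second, boundary effects can determine a global rate, as Gasser and Müller (1979) found for kernels and Rice and Rosenblatt (1983) for splines. The rate $n^{-3/4}$ of $S$ is an instance of this. The further loss found here comes from a boundary error created by the repair itself.

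Section 2 represents $S^\star$ as a triangular kernel matrix. Section 3 gives the error of the iterates and the optimal rate. Section 4 examines how far the repair can be improved, and shows that it need not prevent divergence in the plane. Section 5 treats stopping rules, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Recursive bias estimation with $SS^\top$

Let $X_1<\dots<X_n$ and $1\le K\le n$. Put $S_{ij}=1/K$ if $X_j$ is one of the $K$ design points nearest to $X_i$, and $S_{ij}=0$ otherwise. A point is its own neighbor, and ties are broken to the left.

Given convergence factors $\mu_1,\dots,\mu_k\in(0,1]$, set $\widehat m_0=0$ and
$$\widehat m_j=\widehat m_{j-1}+\mu_jS^\star(Y-\widehat m_{j-1}).$$
Then $\widehat m_k=(I-p(S^\star))Y$ with $p(\lambda)=\prod_{j\le k}(1-\mu_j\lambda)$. Throughout,
$$h=K/n,\qquad t=\mu_1+\dots+\mu_k,\qquad \ell=\log n .$$

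Let $\|u\|_n^2=n^{-1}\sum u_i^2$, and let $\mathrm{MSE}(\widehat m)$ be the expectation of $\|\widehat m-m\|_n^2$ given the design. If $\lambda_j$ are the eigenvalues of $S^\star$ and $\theta_j$ the coordinates of $m$ in a Euclidean orthonormal eigenbasis, then
$$\mathrm{MSE}(\widehat m_k)=\frac1n\sum_jp(\lambda_j)^2\theta_j^2+\frac{\sigma^2}n\sum_j(1-p(\lambda_j))^2. \tag{2.1}$$

The neighbors of $X_i$ have consecutive indices $a(i)+1,\dots,a(i)+K$. Define
$$z_i=\frac{a(i)}K\in[0,L],\qquad L=\frac nK-1,\qquad \nu=\frac1K\sum_i\delta_{z_i},\qquad \Lambda(z)=(1-|z|)_+ .$$

**Lemma 2.1.** *For every design of distinct real points, $a(i)$ is nondecreasing and $S^\star_{ij}=\Lambda(z_i-z_j)/K$. The trace of $S^\star$ is $n/K$, and its eigenvalues lie in $[0,2-1/K]$.*

**Remark:** On the line the repair therefore does prevent divergence. With a constant convergence factor, the iterates tend to the projection of $Y$ on the range of $S$.

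**Example with an equispaced design.** The first $K/2$ points or so share one set of neighbors, and so do the last $K/2$. For $1\ll K\ll n$, the measure $\nu$ is close to
$$\nu_0=\text{Lebesgue measure on }[0,L]+\tfrac12\delta_0+\tfrac12\delta_L .$$
For $L\ge2$, direct integration gives, on $[0,L]$,
$$\Lambda*\nu_0(z)=1+\beta(z)+\beta(L-z),\qquad \beta(z)=\tfrac12z(1-z)1_{[0,1]}(z). \tag{2.2}$$
Thus $S^\star$ overshoots a constant by up to one eighth near each end, although $S$ reproduces constants. The question is how quickly boosting removes this error.

## 3. Boosting the repaired nearest neighbor smoother

We use two conditions.

**(H1)** The design lies in $[0,1]$. There are a positive density $f\in C^2[0,1]$ and a constant $A$ such that every interval $J\subset[0,1]$ satisfies
$$\Big|\#\{i:X_i\in J\}-n\int_Jf\Big|\le A\Big\{\Big(n\ell\int_Jf\Big)^{1/2}+\ell\Big\}.$$

**(H2)** The function $m$ is in $C^2[0,1]$, with $|m(0)|+|m(1)|>0$ and $|m'(0)|+|m'(1)|>0$.

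Let $F$ be the distribution function of $f$. Condition (H1) holds for $X_i=F^{-1}(i/n)$. For large $A$, it also holds with probability tending to one for an ordered sample from $f$. To see this, apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints $F^{-1}(i/n)$, and sandwich the other intervals between these.

Unless stated otherwise, constants depend only on $f,A,m,\sigma$, and $n$ is sufficiently large.

**Theorem 3.1.** *Assume (H1) and (H2). There is $c_0>0$ such that, whenever $\ell^2\le t\le c_0\min(h^{-2},K/\ell)$,*
$$\mathrm{MSE}(\widehat m_k)\asymp h^3+\frac{h\log t}{t^{3/2}}+\frac{\sqrt t}{nh}. \tag{3.1}$$

The first term arises because every fit is flat near the endpoints. The second is what remains of the overshoot (2.2), and the third is the variance. The next theorem shows that nothing is gained outside the range covered by (3.1).

**Theorem 3.2.** *Assume (H1) and (H2). Then*
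$$\inf_{1\le K\le n}\ \inf_{k\ge1}\ \inf_{\mu_1,\dots,\mu_k\in(0,1]}\mathrm{MSE}(\widehat m_k)\asymp n^{-9/14}(\log n)^{3/14}.$$
*This order is attained when $K\asymp n^{11/14}\ell^{1/14}$ and $t\asymp n^{2/7}\ell^{4/7}$. In contrast, $\mathrm{MSE}(SY)\le Cn^{-3/4}$ for $K=\lceil n^{3/4}\rceil$.*

**Remark 1:** If $m(0)\ne m(1)$, subtracting a fixed constant from the responses does not help, since the shifted function still satisfies (H2).

**Remark 2:** The exponents have an informal explanation. Convolution with $\Lambda$ annihilates 1-periodic functions of mean zero. To cancel $\beta$, the iteration has to build a nearly periodic input that reaches about $\sqrt t$ windows into the interval. The $j$th window contributes $t^{-3/2}/j$ to the cost, and summing over $j$ produces the logarithm. Lemma A.4 makes this precise.

**Example continued.** The test function $\sin(5\pi x)$ of CHM vanishes at both endpoints. For it, (A.6) below and Lemma 2.1 give $\mathrm{MSE}(S^\star Y)\le C(h^3+\ell/K)$, which is $O((\ell/n)^{3/4})$ for a suitable $K$. Adding 1 to every response changes the best rate to $\psi_n$.

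## 4. Smoother engineering

The overshoot can be removed by a normalization. Let $D$ be the diagonal matrix of the column sums of $S$, and put
$$S^\circ=SD^{-1}S^\top .$$
This construction is familiar from anchor graphs (Liu, He and Chang, 2010). The matrix $S^\circ$ is symmetric, positive semidefinite and stochastic. Its eigenvalues therefore lie in $[0,1]$, for every design in every dimension.

**Theorem 4.1.** *Assume (H1) and (H2).*

*(i) For $K=\lceil n^{3/4}\rceil$, we have $\mathrm{MSE}(S^\circ Y)\le Cn^{-3/4}$.*

*(ii) Let $1\le K\le n$ and $b\ge1$. Let $H$ be a symmetric matrix, not depending on $Y$, with eigenvalues in $[0,1]$ and row sums one. Suppose that its range is contained in that of $S$ and that each row has at most $bK$ nonzero entries. Then every Boosting iterate of $H$, with convergence factors in $(0,1]$, has mean squared error at least $cb^{-1}n^{-3/4}$.*

The matrix $S^\circ$ satisfies the conditions of (ii) with $b=4$. Within this class, a better repair recovers the rate of $S$ and cannot exceed it.

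The convergence guarantee of Lemma 2.1 is special to the line. In higher dimensions a few points can be neighbors of many others, an effect known as hubness (Radovanović, Nanopoulos and Ivanović, 2010).

**Proposition 4.2.** *Fix $d\ge2$ and $K\ge2$. Let the design be an independent sample from a density on $\mathbb R^d$ that lies between two positive constants on some cube, and use Euclidean neighbors. With probability tending to one,*
$$\lambda_{\max}(S^\star)\ge1+\frac{d(K-1)(2K-1)}{3K^2}.$$
*For $K\ge6$ the right side exceeds 2. The variance of the repaired iteration with $\mu_j=1$ then grows geometrically in $k$.*

## 5. Stopping rules

Theorem 3.2 allows the tuning parameters to depend on $m$ and on the design. Rules such as cross-validation, GCV and AIC also use the responses. To cover them, we bound the realized loss of all iterates at once.

**Theorem 5.1.** *Assume (H1) and (H2), and let the errors be Gaussian. With conditional probability at least $1-\exp(-cn^{5/14})$,*
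$$\|\widehat m_k-m\|_n^2\ge c\,n^{-9/14}(\log n)^{3/14}$$
*simultaneously for all $K\ge\log^2n$, all $k\ge1$ and all $\mu_1,\dots,\mu_k\in(0,1]$.*

In this setting, even a rule that always selects the iterate of smallest loss is worse than $SY$, with $K=\lceil n^{3/4}\rceil$, by a factor of order at least $n^{3/28}(\log n)^{3/14}$ in probability.

## 6. Discussion

On an interval, replacing $S$ by $SS^\top$ stabilizes nearest neighbor boosting, but under (H1) and (H2) it costs a power of $n$ in accuracy. The cause is that $SS^\top$ does not reproduce constants. Normalizing by the column sums removes this cost and gives stability in all dimensions.

Our lower bounds concern the error over all design points, and they say nothing about a fixed interior subinterval. They do not cover convergence factors above one or iterations with momentum. We have not determined the rate of the same repair for kernel smoothers.

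## Appendix

**Proof of Lemma 2.1.** For $1\le a\le n-K$, let $x_a=(X_a+X_{a+K})/2$. These midpoints increase with $a$. The point $X_{a+K}$ is strictly closer to $X_i$ than $X_a$ is exactly when $x_a<X_i$. Hence $a(i)=\#\{a:x_a<X_i\}$, which is nondecreasing.

The neighborhoods of $X_i$ and $X_j$ share $(K-|a(i)-a(j)|)_+$ points. This gives the entries and the trace of $S^\star$. Since $S_{ij}\ne0$ forces $|i-j|<K$, the column sums of $S$ are at most $2-1/K$. The row sums are one, so $\|S\|^2\le2-1/K$. ∎

**Preliminary bounds.** If $0<\kappa\le1$ and $0\le\lambda\le2-\kappa$, then $|1-\mu_j\lambda|\le1-\kappa\mu_j\lambda/2$. Consequently
$$0\le1-p(\lambda)\le t\lambda,\qquad |p(\lambda)|\le e^{-\kappa t\lambda/2},\qquad\text{and}\quad 0\le p(\lambda)\le e^{-t\lambda}\ \text{ if }\lambda\le1. \tag{A.1}$$
The upper bound $t\lambda$ follows by telescoping the product.

Put $u_i=F(X_i)$, $u_0=0$ and $u_{n+1}=1$. Applying (H1) to the intervals between these points gives first $n(u_j-u_i)\le2(j-i)+C\ell$, and then
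$$n(u_j-u_i)=j-i+O\big(\sqrt{(j-i)\ell}+\ell\big),\qquad 0\le i<j\le n+1. \tag{A.2}$$

**Lemma A.1.** *Under (H1) and (H2), if $K\ge\ell^2$, every vector $v$ in the range of $S$ satisfies $\|v-m\|_n^2\ge ch^3$.*

*Proof.* Suppose $m'(0)\neq0$; the other endpoint is treated in the same way. Choose $w_0>0$ with $|m'|\ge|m'(0)|/2$ on $[0,w_0]$. By (A.2), $w=\min(w_0,X_K/2)\ge ch$.

All design points in $[0,w]$ have the neighbors $X_1,\dots,X_K$, so $v$ is constant on them. Each outer third of $[0,w]$ contains at least $cK$ points. The values of $m$ on one of these thirds differ from those on the other by at least $ch$. ∎

In the next three lemmas we assume (H1), $m\in C^2[0,1]$, $K\ge\ell^2$ and $h\le h_0$, where $h_0$ is a small constant. We write
$$\eta=\sqrt{\ell/K},\qquad B(z)=m(0)\beta(z)+m(1)\beta(L-z).$$
Let $\iota_i$ be the indicator that $z_i\notin(2,L-2)$. At most $6K$ indices have $\iota_i=1$.

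A function $g$ on $[0,L]$ is identified with the vector $(g(z_i))$, so that $S^\star g=\Lambda*(g\nu)$. For vectors, put $\langle u,v\rangle_\nu=K^{-1}\sum u_iv_i$. This agrees with the inner product of $L^2(\nu)$, and $\|u\|_n^2=h\|u\|_\nu^2$.

**Lemma A.2.** *Both $\nu(\{0\})$ and $\nu(\{L\})$ equal $\frac12+O(h+\eta)$. For intervals $J\subset(0,L)$ of length at most 2,*
$$\big|\nu(J)-|J|\big|\le C\big(h^2|J|+\eta|J|^{1/2}+\eta^2\big). \tag{A.3}$$
*The eigenvalues of $S^\star$ are at most $3/2$. Moreover,*
$$(Sm)_i-m_i=O(h^2+\eta\sqrt h+h\iota_i), \tag{A.4}$$
$$\sum_jS^\star_{ij}(m_j-m_i)=O(h^2+\eta\sqrt h+h\iota_i), \tag{A.5}$$
$$\|(I-S^\star)m+B\|_n^2\le C(h^3+\eta^2). \tag{A.6}$$

*Proof.* Let $Q=F^{-1}$ and $\Gamma(u,v)=F((Q(u)+Q(v))/2)$. Then $F(x_a)=\Gamma(u_a,u_{a+K})$. The function $\Gamma$ is symmetric and $C^3$, with $\Gamma(u,u)=u$. Expansion about the diagonal gives
$$\Gamma(u,v)=\tfrac12(u+v)+O((u-v)^2),\qquad \Gamma_u+\Gamma_v=1+O((u-v)^2).$$
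By (A.2), $u_{a+K}-u_a\le Ch$. For $a\le a'$, integrate the gradient of $\Gamma$ along the segment from $(u_a,u_{a+K})$ to $(u_{a'},u_{a'+K})$. With $l=a'-a$, this gives
$$n(F(x_{a'})-F(x_a))=l(1+O(h^2))+O(\sqrt{l\ell}+\ell).$$
Now $a\le a(i)<a'$ exactly when $x_a<X_i\le x_{a'}$. Hence (H1) yields (A.3).

Similarly, $K\nu(\{0\})=\#\{i:X_i\le x_1\}$ and $nF(x_1)=K(\frac12+O(h+\eta))$. This gives the mass at $0$, and the same calculation gives the mass at $L$.

If $\phi$ is Lipschitz on $\mathbb R$ and supported in an interval of length 2, integration by parts and (A.3) give
$$\Big|\int_{(0,L)}\phi\,d\nu-\int_0^L\phi\Big|\le C\,\mathrm{Lip}(\phi)(h^2+\eta). \tag{A.7}$$
Together with (2.2), this shows that
$$\sum_jS^\star_{ij}=1+\beta(z_i)+\beta(L-z_i)+O(h^2+\eta+h\iota_i). \tag{A.8}$$
Since $\beta\le1/8$, these row sums, and hence the eigenvalues, are at most $3/2$.

If $S_{ij}\ne0$ or $S^\star_{ij}\ne0$, then $|i-j|<2K$ and $|m_j-m_i|\le Ch$. This proves (A.4) and (A.5) when $\iota_i=1$.

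For the other indices, let $\tilde m(z)=m(Q(h(z+\frac12)))$, so that $|\tilde m'|\le Ch$ and $|\tilde m''|\le Ch^2$. If $0<z_j<L$, then $x_{a(j)}<X_j\le x_{a(j)+1}$. By (A.2), $u_a=a/n+O(\eta\sqrt h)$ for every $a$, and so
$$m_j=\tilde m(z_j)+O(h^2+\eta\sqrt h).$$
Taylor expansion of $m\circ Q$ about the center of the window gives the same expression for $(Sm)_j$. This proves (A.4).

For (A.5), apply (A.7) to $\phi(z)=\Lambda(z_i-z)(\tilde m(z)-\tilde m(z_i))$. Its Lipschitz constant is $O(h)$ and its integral is $O(h^2)$.

Finally, $m_i=m(0)+O(h)$ when $z_i\le1$, and likewise at the right end. Thus (A.5) and (A.8) show that the $i$th entry of $(I-S^\star)m+B$ is $O(h^2+\eta+h\iota_i)$. This proves (A.6). ∎

By (A.3) we can fix $\rho=C_1\eta^2$ such that
$$|J|/2\le\nu(J)\le2|J|\qquad\text{for intervals }J\subset(0,L)\text{ with }\rho\le|J|\le2. \tag{A.9}$$

**Lemma A.3.** *For every $T>0$, at most $4nT/K+1$ eigenvalues of $S^\star$ exceed $T^{-2}$. If $T_0\le T\le1/(3\rho)$, with $T_0$ a large constant, at least $cnT/K$ eigenvalues lie in $[(6T)^{-2},1]$.*

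*Proof.* For $v\in\mathbb R^n$ of Euclidean norm one, put $y_a=K^{-1}\sum_{j=a+1}^{a+K}v_j$. Then $(Sv)_i=y_{a(i)}$ and $\sum_a(y_a-y_{a-1})^2\le4/K^2$.

Let $l=K/(2T)$, and group the indices according to the value of $\lceil(i+a(i))/l\rceil$. There are at most $4nT/K+1$ groups. Let $S'$ be obtained by replacing each row of $S$ by the first row of its group.

Within a group, at most $l$ rows change and $a(i)$ varies by at most $l$. Different groups involve disjoint sets of increments of $y$. The Cauchy–Schwarz inequality therefore gives $\|S-S'\|^2\le4l^2/K^2=T^{-2}$. The rank of $S'$ is at most the number of groups, which proves the first claim.

For the second, place $\lfloor T\rfloor$ disjoint open intervals $J$ of length $1/T$ in each interval $(2j,2j+1)\subset(0,L)$. Let $J^-$ and $J^+$ be the outer thirds of $J$, and put
$$g_J=1_{J^-}/\nu(J^-)-1_{J^+}/\nu(J^+).$$
These functions are orthogonal, and $\|g_J\|_\nu^2\le12T$ by (A.9). We have the identity
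$$\langle g,S^\star g\rangle_\nu=\int_{\mathbb R}\Big(\int_{(x,x+1]}g\,d\nu\Big)^2dx .$$
For $g=g_J$, the inner integral vanishes outside $J\cup(J-1)$, and these sets are disjoint for different $J$. It has modulus one on the middle third of $J$.

The Rayleigh quotient is thus at least $(6T)^{-2}$ on the span of the $g_J$. This span has dimension at least $\lfloor L/2\rfloor\lfloor T\rfloor$. By the trace formula, at most $n/K$ eigenvalues exceed one. The min-max principle completes the proof. ∎

The next lemma is the main step. Let $\Pi_T$ be the projection on the eigenvectors of $S^\star$ with eigenvalue at most $T^{-2}$.

**Lemma A.4.** *Suppose $|m(0)|+|m(1)|>0$. There are constants $T_0$ and $c_1>0$ such that, for $T_0\le T\le c_1\min(1/h,1/\eta)$:*

*(i) some vector $g$ satisfies $\|B-S^\star g\|_\nu^2+T^{-4}\|g\|_\nu^2\le CT^{-3}\log T$;*

*(ii) $\|\Pi_TB\|_\nu^2\ge cT^{-3}\log T$.*

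*Proof.* We use only (A.9) and the masses at $0$ and $L$. These properties are invariant under $z\mapsto L-z$, so we may assume $m(0)\ne0$. In Steps 1 to 3, $T$ is any large number with $T\le L/2$ and $\rho\le T^{-2}$.

*Step 1: discretization and notation.* Partition $(0,L)$ into intervals $J$ with lengths in $[\rho,2\rho]$. For $\gamma\in L^2(0,L)$, let $[\gamma]$ equal $\nu(J)^{-1}\int_J\gamma$ on each $J$, and zero at $0$ and $L$. For a 1-Lipschitz function $\phi$,
$$\Big|\int_J\phi\,[\gamma]\,d\nu-\int_J\phi\gamma\Big|\le2\rho\int_J|\gamma| .$$
In particular, $|S^\star[\gamma]-\Lambda*\gamma|(z)\le2\rho\int_{|y-z|\le2}|\gamma(y)|\,dy$. Intervals of unit length have bounded $\nu$-mass, so the Cauchy–Schwarz inequality gives
$$\|[\gamma]\|_\nu\le2\|\gamma\|_2,\qquad \|S^\star[\gamma]-\Lambda*\gamma\|_\nu+\Big|\langle[\gamma],B\rangle_\nu-\int\gamma B\Big|\le C\rho\|\gamma\|_2 . \tag{A.10}$$

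Write $\Delta U(z)=U(z+1)-2U(z)+U(z-1)$. Since $\Lambda''=\delta_{-1}-2\delta_0+\delta_1$, we have $\Lambda*U''=\Delta U$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals one on $[1,\infty)$. Put $\chi=1-\zeta$, $s=s(x)=|\sin\pi x|$, and
$$\omega(x,y)=1+y^{-1}1\{s(x)\le y\},$$
$$E(z)=1_{[0,T+1]}(z)\Big(1+\frac T{1+z}\,1\Big\{s(z)\le\frac{4(1+z)}T\Big\}\Big).$$
On the unit interval centered at an integer $j$, the last indicator is supported in an interval of length $O((1+j)/T)$. By (A.9),
$$\int_0^LE^2dz+\int_{(0,L)}E^2d\nu\le C\sum_{0\le j\le T+2}\Big(1+\frac T{1+j}\Big)\le CT\log T. \tag{A.11}$$

For $0<y\le1$, the function $\zeta(s(x)/y)$ is smooth. Its partial derivatives of order $i=1,2$ are $O(y^{-i})$ and vanish unless $s\le y$.

We shall use the following observation twice. Let $G(x,y)$ be smooth for $y>0$ and 1-periodic in $x$. Suppose that $G_{yy}=0$ for $y\ge1$ and that $|G_{yy}|\le M\omega$ for $2/T\le y\le1$. By periodicity, $\Delta$ applied to $z\mapsto G(z,z/T)$ is a second difference in $y$ with step $1/T$. Hence
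$$\big|\Delta[G(\cdot,\cdot/T)](z)\big|\le CMT^{-2}E(z),\qquad z\ge3. \tag{A.12}$$

*Step 2: an approximate solution of $S^\star g=\beta$.* Let $\bar\beta$ be the 1-periodic function that equals $\beta$ on $[0,1]$. Note that $0\le\bar\beta\le s$. Define
$$G(x,y)=\chi(y)\,\zeta(s(x)/y)\,\bar\beta(x).$$
Put $U(z)=-G(z,z/T)$ for $z>0$, and $U(z)=0$ otherwise.

All second derivatives of $G$ are $O(\omega)$, because $\bar\beta\le y$ wherever a derivative of $\zeta(s/y)$ is nonzero. Also $U=-\beta$ on $[0,\frac12]$. Therefore
$$U''=-\tfrac12\delta_0+\gamma,\qquad |\gamma|\le CE .$$

We claim that $|\Delta U-\beta|\le CT^{-2}E$ on $[0,L]$. For $z\ge3$ this is (A.12). Let $0\le z\le3$. If $s(z)\ge4/T$, then $U$ agrees with $-\bar\beta1_{(0,\infty)}$ at $z-1$, $z$ and $z+1$, so $\Delta U(z)=\beta(z)$. Otherwise $|\Delta U(z)-\beta(z)|\le5\bar\beta(z)\le20/T$, and the claim holds again.

The difference $\Delta U-\beta$ vanishes at the atoms $0$ and $L$. Put
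$$g_0=[\gamma]-\frac{1_{\{0\}}}{2\nu(\{0\})}.$$
By (A.10), (A.11) and $\rho\le T^{-2}$,
$$\|g_0\|_\nu^2\le CT\log T,\qquad\|\beta-S^\star g_0\|_\nu^2\le CT^{-3}\log T.$$
Combining $g_0$ with its analogue at the right end proves (i).

*Step 3: a test vector.* We construct $v$ such that
$$\|v\|_\nu^2\le CT^3\log T,\qquad\|S^\star v\|_\nu^2\le CT^{-1}\log T,\qquad|\langle v,B\rangle_\nu|\ge c\log T. \tag{A.13}$$
Let $\Psi(w)=\zeta(w/8)\log w$, with $\Psi(0)=0$. This function is nonnegative and vanishes on $[0,4]$. With $\{x\}$ the fractional part of $x$, define
$$r=s\,\zeta(s/y)+y\,\chi(s/y),\qquad q=(1-\{x\})\,\zeta(s/y),\qquad\Phi=\Psi(Tr),$$
$$W_0=(Ty+q)\Phi-Ty\log T,\qquad W=Ty\log T+\chi(y)W_0 .$$
These functions of $(x,y)$ are smooth for $y>0$ and 1-periodic in $x$. We have $r=s$ when $s\ge y$, and $y/2\le r\le y$ when $s\le y$.

Put $V(z)=W(z,z/T)$ for $z>0$, and $V(z)=0$ otherwise. Then $V$ is linear on $[T,\infty)$, and
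$$V(z)=(\lfloor z\rfloor+1)\,\Psi(Ts(z)),\qquad-1\le z\le4. \tag{A.14}$$
Indeed, let $0<z\le4$ and $y=z/T$. If $s\le y$, both sides vanish. If $s\ge y$, then $r=s$ and $Ty+q=\lfloor z\rfloor+1$.

By (A.14), $V$ is smooth on $\mathbb R$ and vanishes near $0$ and $1$. Also $\Delta V=0$ on $[0,3]$. Two integrations by parts give
$$-\int V''\beta=\int_0^1\Psi(Ts(z))\,dz\ge\tfrac12\log T, \tag{A.15}$$
where we used $s\ge\frac12$ on $[\frac16,\frac56]$.

We next bound the derivatives of $W$ for $2/T\le y\le1$. For $i=1,2$, the derivatives of order $i$ of $r$ are $O(r^{1-i})$, and so those of $\Phi$ are $O(r^{-i})$. There are three facts to record.

- Where $s\le y$, we have $r\asymp y$ and $0\le\Phi\le Ty$. The derivatives of order $i$ of $q$ are $O(y^{-i})$. Hence all second derivatives of $W_0$ are $O(T/y)$.
- Where $s>y$, neither $q$ nor $\Phi$ depends on $y$, and $q_x=-1$. Hence $\partial_{xx}W_0=O(Ty/r^2)$, $\partial_{xy}W_0=O(T/r)$ and $\partial_{yy}W_0=0$.
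- Derivatives of $\chi(y)$ occur only for $y\ge\frac12$. There $r\ge\frac14$ and $W_0=Ty\log r+q\Phi$. Hence $W_0$ and its first derivatives are $O(T)$.

Together these give
$$|W_{xx}|\le CTy/r^2,\qquad|W_{xy}|\le CT/r,\qquad|W_{yy}|\le CT\omega .$$
By (A.12), $|\Delta V|\le CE/T$ on $[0,L]$. Since $\Delta V$ vanishes at $0$ and $L$, (A.11) gives
$$\|\Delta V\|_\nu^2\le CT^{-1}\log T.$$

Next, $V''=W_{xx}+2T^{-1}W_{xy}+T^{-2}W_{yy}$. Using the derivative bounds for $z\ge2$ and (A.14) for $z\le2$, we get
$$|V''(z)|\le C(1+z)\Big(s(z)+\frac{1+z}T\Big)^{-2},\qquad0\le z\le T .$$
Therefore
$$\|V''\|_2^2\le C\sum_{0\le j\le T}(1+j)^2\Big(\frac T{1+j}\Big)^3\le CT^3\log T .$$
Take $v=[V'']$. The discretization error in (A.10) is at most $C\rho\|V''\|_2\le C(T^{-1}\log T)^{1/2}$. Also $\int V''B=m(0)\int V''\beta$. Thus (A.13) follows from the last bounds and (A.15).

*Step 4: proof of (ii).* Take $g$ from (i). Inverting $S^\star$ on the range of $I-\Pi_T$, we can write $(I-\Pi_T)B=S^\star g'$ with
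$$\|g'\|_\nu\le\|g\|_\nu+T^2\|B-S^\star g\|_\nu\le C(T\log T)^{1/2}.$$
Take $v$ from Step 3 at the scale $T'=MT$, where $M\ge1$. Then
$$|\langle v,(I-\Pi_T)B\rangle_\nu|\le\|S^\star v\|_\nu\|g'\|_\nu\le CM^{-1/2}\log T'.$$
Fix $M$ so large that this is at most half the lower bound on $|\langle v,B\rangle_\nu|$ in (A.13). Then fix $c_1$ so small that $T'\le L/2$ and $\rho\le T'^{-2}$. We obtain
$$\|\Pi_TB\|_\nu\ge\frac{c\log T'}{\|v\|_\nu}\ge c'(T^{-3}\log T)^{1/2}. \qquad∎$$

We use one constant $T_0$ for Lemmas A.3 and A.4. Since $|1-\lambda_j|\le1$, we have $\|\Pi_Tm\|_n\ge\|\Pi_T(I-S^\star)m\|_n$. In the range of Lemma A.4, (A.6) therefore gives
$$\|\Pi_Tm\|_n\ge c\,(hT^{-3}\log T)^{1/2}-C(h^3+\ell/K)^{1/2}. \tag{A.16}$$

**Proof of Theorem 3.1.** Take $T=2\sqrt t$. If $c_0$ is small, all the preceding lemmas apply. Note that $\ell/K\le\sqrt t/K$.

*Upper bound.* By (A.1) and Lemma A.3, the variance term in (2.1) is at most
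$$\frac Cn\sum_j\min(1,t\lambda_j)^2=\frac Cn\int_0^12x\,\#\{j:t\lambda_j>x\}\,dx\le C'\frac{\sqrt t}K .$$
The eigenvalues are at most $3/2$, so $|p(\lambda_j)|\le e^{-t\lambda_j/4}$. Those above $\frac12$ contribute at most $Ce^{-t/4}\le C/n$ to the squared bias.

The other eigenvalues contribute at most $4\|p(S^\star)(I-S^\star)m\|_n^2$. Since $\lambda_j|p(\lambda_j)|\le C/t$, (A.6) and Lemma A.4(i) bound this by
$$C\big(h^3+\eta^2+\|B-S^\star g\|_n^2+t^{-2}\|g\|_n^2\big)\le C'\big(h^3+\ell/K+ht^{-3/2}\log t\big).$$

*Lower bound.* The fit lies in the range of $S$, so Lemma A.1 gives $\mathrm{MSE}\ge ch^3$. On $[(6T)^{-2},1]$ we have $0\le p\le e^{-1/144}$, so Lemma A.3 gives $\mathrm{MSE}\ge c\sqrt t/K$.

On $[0,T^{-2}]$ we have $p\ge\frac34$, so $\mathrm{MSE}\ge\frac9{16}\|\Pi_Tm\|_n^2$. Inserting these three bounds in (A.16) gives $ht^{-3/2}\log t\le C\,\mathrm{MSE}$. ∎

To cover all $t$, we find for each $K$ a single threshold between large bias and large variance.

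**Lemma A.5.** *Assume (H1) and (H2), and let $\ell^2\le K\le n\psi_n^{1/3}$. There are a number $\tau$ and index sets $J_1,J_2$, not depending on $k$, the convergence factors or the errors, such that*
$$\sum_{j\in J_1}\theta_j^2\ge cn\psi_n,\qquad|J_2|\ge cn\psi_n .$$
*If $t\le\tau$, then $\frac34\le p(\lambda_j)\le1$ on $J_1$. If $t>\tau$, then $0\le p(\lambda_j)\le1-c$ on $J_2$.*

*Proof.* Put $T=\delta K\psi_n$, where the small constant $\delta\in(0,1)$ is chosen below.

Suppose first that $T<T_0$. Take $\tau=\frac18$, let $J_1$ contain all indices, and let $J_2=\{j:(6T_0)^{-2}\le\lambda_j\le1\}$. Then $\sum\theta_j^2=n\|m\|_n^2\ge cn$. Lemma A.3 gives $|J_2|\ge cnT_0/K\ge c\delta n\psi_n$. The bounds on $p$ follow from (A.1).

Suppose now that $T\ge T_0$. Take
$$\tau=T^2/4,\qquad J_1=\{j:\lambda_j\le T^{-2}\},\qquad J_2=\{j:(6T)^{-2}\le\lambda_j\le1\}.$$
The bounds on $p$ again follow from (A.1). Write $w=\psi_n^{1/3}/h\ge1$, so that
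$$Tw=\delta n^{1/7}\ell^{2/7}.$$
We have $1/h\ge\psi_n^{-1/3}$. Since $K\ge1/\psi_n$, we also have $1/\eta\ge(\ell\psi_n)^{-1/2}$. Both bounds exceed $T$ by a power of $n$, so Lemmas A.3 and A.4 apply. In particular, $|J_2|\ge cnT/K=c\delta n\psi_n$.

Next, $w\log T\ge\ell/8$. This is clear if $w\ge\ell$, and otherwise $\log T\ge\ell/8$ for large $n$. Using $\psi_n^{14/3}=\ell/n^3$, we get
$$hT^{-3}\log T=\delta^{-3}\psi_nw^2\,\frac{\log T}{\ell}\ge\frac{w\psi_n}{8\delta^3}.$$
On the other hand, $h^3\le\psi_n$ and $\ell/K=\delta\ell\psi_n/T\le w\psi_n$. For small enough $\delta$, (A.16) gives $\|\Pi_Tm\|_n^2\ge c\psi_n$. This is the required bound for $J_1$. ∎

**Proof of Theorem 3.2.** The stated $K$ and $t$ lie in the range of Theorem 3.1, and they make each term of (3.1) of order $\psi_n$.

For the lower bound there are three cases.

1. If $K>n\psi_n^{1/3}$, Lemma A.1 gives $\mathrm{MSE}\ge c\psi_n$.
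2. If $\ell^2\le K\le n\psi_n^{1/3}$, insert Lemma A.5 in (2.1). Use the bias on $J_1$ when $t\le\tau$, and the variance on $J_2$ otherwise.
3. Let $K<\ell^2$. If $t\le\frac18$, then $p\ge\frac34$ on the whole spectrum and $\mathrm{MSE}\ge c$. If $t>\frac18$, then (A.1) with $\kappa=1/K$ gives $1-p(\lambda_j)\ge c\lambda_j/K$. The trace formula gives $\sum\lambda_j^2\ge n/K^2$. The variance is therefore at least $cK^{-4}\ge c\ell^{-8}$.

Finally, (A.4) gives $\mathrm{MSE}(SY)\le C(h^3+\ell/n)+\sigma^2/K$. This is $O(n^{-3/4})$ for $K=\lceil n^{3/4}\rceil$. ∎

**Proof of Theorem 4.1.** (i) The rows of $S^\circ$ sum to one, so its bias at $X_i$ is $\sum_jS^\circ_{ij}(m_j-m_i)$. This is $O(h)$ for every $i$.

We have $D_{jj}=\nu([j/K-1,j/K))$. If $\iota_i=0$ and $S_{ij}\neq0$, this interval lies in $(0,L)$, and (A.3) gives $D_{jj}=1+O(h^2+\eta)$. The entries in row $i$ of $S^\circ$ then agree with those of $S^\star$ up to factors $1+O(h^2+\eta)$. By (A.5), the squared bias is $O(h^3+\ell/n)$.

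The variance is at most $\sigma^2n^{-1}\operatorname{trace}(S^\circ)=\sigma^2/K$. This proves (i).

(ii) Formula (2.1) applies with the eigenvalues of $H$. If $t\le\frac18$, the squared bias is at least $\frac9{16}\|m\|_n^2\ge c$.

If $t>\frac18$, then $1-p(\lambda)\ge\lambda/9$ on $[0,1]$. By the Cauchy–Schwarz inequality in each row, $\operatorname{trace}(H^2)=\sum H_{ij}^2\ge n/(bK)$. The variance is thus at least $c/(bK)$, which suffices for $K\le n^{3/4}$. For larger $K$, apply Lemma A.1. ∎

**Proof of Proposition 4.2.** Here the constants may depend on $d$, $K$ and the density. For small $\delta>0$, consider the following configuration.

- There are $K$ points, called the core, within $\delta$ of the origin.
- There is one point within $\delta$ of $3^je$, for each $1\le j<K$ and each of the $2d$ signed coordinate vectors $e$.
- There is no other point within $3^K$ of the origin.

The neighbors of a core point are the core. The point near $3^je$ is at distance $3^j+O(\delta)$ from the core, and it is closer to the first $j$ points of its own ray. All remaining points are at distance at least $(9^j+9)^{1/2}-2\delta$. For small $\delta$, it therefore has exactly $K-j$ neighbors in the core.

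Applying $S$ to the indicator of the core gives
$$\|S\|^2\ge1+\frac{2d}{K}\sum_{j=1}^{K-1}\Big(\frac{K-j}K\Big)^2=1+\frac{d(K-1)(2K-1)}{3K^2}.$$

Scale the configuration by $n^{-1/d}$, and place at least $cn$ disjoint translates of its enclosing ball in the cube. By the multinomial formula, each translate is realized with probability at least $c$. The number of realized translates thus has mean at least $c^2n$. It changes by at most two when one observation is moved. By the bounded differences inequality, it is positive with probability at least $1-e^{-c'n}$.

The last assertion follows from (2.1), because $|1-\lambda_{\max}|>1$. ∎

**Proof of Theorem 5.1.** For $K>n\psi_n^{1/3}$, Lemma A.1 gives the bound for every value of the errors.

Fix a smaller $K\ge\ell^2$, and take $\tau,J_1,J_2$ from Lemma A.5. Choose the signs of the eigenvectors so that $\theta_j\ge0$. The coordinates $\xi_j$ of $\varepsilon$ are independent $N(0,\sigma^2)$ variables. With $p_j=p(\lambda_j)$,
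$$n\|\widehat m_k-m\|_n^2=\sum_j\big(p_j\theta_j-(1-p_j)\xi_j\big)^2. \tag{A.17}$$

If $t\le\tau$, each $j\in J_1$ with $\xi_j\le\theta_j$ contributes at least $\theta_j^2/4$ to (A.17). Put $\Theta=\sum_{J_1}\theta_j^2$ and $\alpha=1/(2\sigma^2)$. Since $P(\xi_j>\theta_j)\le\frac12e^{-\alpha\theta_j^2}$,
$$\mathbb E\exp\big(\alpha\theta_j^2\,1\{\xi_j>\theta_j\}\big)\le1+\tfrac12\big(1-e^{-\alpha\theta_j^2}\big)\le e^{\alpha\theta_j^2/2}.$$
By Markov's inequality, $\sum_{J_1}\theta_j^2\,1\{\xi_j\le\theta_j\}\ge\Theta/4$ except with probability $e^{-\alpha\Theta/4}$.

If $t>\tau$, each $j\in J_2$ with $\xi_j\le-\sigma$ contributes at least $c^2\sigma^2$ to (A.17). By Hoeffding's inequality there are at least $|J_2|/10$ such indices, except with probability $e^{-c|J_2|}$.

Neither exceptional event depends on $k$ or on the convergence factors. Outside both, (A.17) is at least $cn\psi_n$ for all iterates. The union of these events over $K$ has probability at most $2ne^{-cn\psi_n}$, and $n\psi_n\ge n^{5/14}$. ∎
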